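\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Comparison Proof for the Optimality of\\ Gamma-Diagonal Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When clients randomize their records for privacy, the error bound for
reconstructing the data distribution depends on the condition number of
the perturbation matrix. Agrawal and Haritsa showed that their
``gamma-diagonal'' matrix minimizes this number among symmetric positive
definite matrices with a given privacy guarantee. In this paper, we prove
their theorem by a direct comparison, without the trace identity,
eigenvalue averaging or algebra of their argument. A matrix that is
conditioned at least as well as the gamma-diagonal matrix must be at
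least as large in every entry, and therefore equal to it. Optimality and
uniqueness are thus obtained together.

We also show that positive definiteness cannot be dropped, even for
symmetric matrices. If conditioning is measured in the $\ell_1$ norm
instead, the gamma-diagonal matrix is optimal among all invertible
perturbation matrices with the same guarantee.
\end{abstract}

\section{Introduction}

A client who does not trust a data miner can protect her record by
randomizing it before she sends it. The miner knows the transition
probabilities, and estimates the distribution of the true records by
solving a linear system. The two parties want opposite things from this
system. Privacy requires the columns of its matrix to be similar, whereas
a stable solution requires them to be far from linearly dependent.

\subsection{The Optimality Theorem}

The FRAPP framework of Agrawal and Haritsa~\cite{frapp} makes this
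conflict precise. Suppose that a record has $n$ possible values, and that
changing it may alter the probability of any report by a factor of at
most $\gamma$. The main theorem of~\cite{frapp} is that the least
condition number of a symmetric positive definite perturbation matrix is
then $(\gamma+n-1)/(\gamma-1)$. It is attained by making the true value
$\gamma$ times as likely to be reported as each of the others.

The original proof computes a lower bound from the trace, and then finds
that the candidate matrix meets it. Here we \emph{subtract} the candidate
from a competitor that is at least as well conditioned. The conditioning
makes the diagonal of the difference nonnegative, and privacy passes this
sign to the remaining entries. As the columns of the difference sum to
zero, it vanishes.

\subsection{Contributions}

The results of this paper are the following:
\begin{itemize}
\item
A one-paragraph proof of the optimality theorem, for all $n\ge2$ and
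$\gamma>1$, which also shows that the optimum is unique;
\item
Examples showing, for every $\gamma>1$, that the theorem does not extend
to all symmetric matrices;
\item
An $\ell_1$ version that needs neither symmetry nor definiteness.
\end{itemize}
The first item does not depend on the other two, which concern the scope
of the theorem.

\subsection{Organization}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:choice}
contains the theorem and its proof. The hypotheses are examined in
Section~\ref{sec:relax}. Earlier work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:conc} concludes.

\section{The FRAPP Framework}
\label{sec:model}

We recall the definitions of~\cite{frapp} that are needed to state the
theorem. None of the results of that paper is used in our proofs.

\paragraph{Perturbation Model.}
Records and reports take values in $\{1,\ldots,n\}$, where $n\ge2$. A
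client holding $j$ reports $i$ with probability $A_{ij}$, so that
\begin{equation}
\label{eq:markov}
A_{ij}\ge0, \qquad \sum_{i=1}^{n}A_{ij}=1 .
\end{equation}
We write $\one$ for the all-ones vector, $\one^\perp$ for its orthogonal
complement, and $J$ for the all-ones matrix.

\subsection{Privacy Guarantees}

Fix $\gamma>1$. The \emph{amplification} condition of Evfimievski, Gehrke
and Srikant~\cite{egs} is
\begin{equation}
\label{eq:privacy}
A_{ik}\le\gamma A_{ij} \qquad \text{for all } i,j,k .
\end{equation}
We call an $n\times n$ matrix \emph{admissible} if it satisfies
Equations~\ref{eq:markov} and~\ref{eq:privacy}.

\subsection{Estimation Error}

From the vector $Y$ of reported counts, the miner estimates the true
counts as $A^{-1}Y$. This step can magnify a relative error in $Y$ by at
most the \emph{condition number} $c(A)=\|A\|_2\|A^{-1}\|_2$. For symmetric
$A$, this is the ratio of the largest to the smallest absolute value of
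an eigenvalue. If $A$ is also positive definite, it is simply
$\lambda_{\max}/\lambda_{\min}$.

\section{Choice of Perturbation Matrix}
\label{sec:choice}

Put $x=1/(\gamma+n-1)$. The \emph{gamma-diagonal matrix} is the
admissible matrix $G$ with entries
\[
G_{ij}=\begin{cases}\gamma x & \text{if } i=j,\\
x & \text{otherwise.}\end{cases}
\]
Equivalently, $G=\theta I+xJ$, where $\theta=(\gamma-1)x$ lies in
$(0,1)$. It fixes $\one$ and acts on $\one^\perp$ as multiplication by
$\theta$. Hence it is positive definite, with $c(G)=1/\theta$.

\begin{theorem}
\label{thm:main}
Every symmetric positive definite admissible matrix $A$ satisfies
\[
c(A)\;\ge\;c(G)\;=\;\frac{\gamma+n-1}{\gamma-1},
\]
with equality only if $A=G$.
\end{theorem}

\paragraph{Proof.}
We assume $c(A)\le c(G)$ and show that $A=G$. By symmetry $A\one=\one$,
so $\lambda_{\max}\ge1$ and $\lambda_{\min}=\lambda_{\max}/c(A)\ge\theta$.
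The symmetric matrix $A-G$ sends $\one$ to zero and agrees with
$A-\theta I$ on $\one^\perp$, so it is positive semidefinite. In
particular, $A_{ii}\ge G_{ii}$ for every $i$. For $j\ne i$,
Equation~\ref{eq:privacy} then gives
\[
A_{ij}\;\ge\;A_{ii}/\gamma\;\ge\;G_{ii}/\gamma\;=\;G_{ij}.
\]
Thus $A\ge G$ in every entry. The two matrices have the same column sums,
so $A=G$. \done

\paragraph{Comparison with the Earlier Proof.}
The proof in~\cite{frapp} quotes two theorems, one on the spectrum of a
Markov matrix and one equating the trace with the sum of the eigenvalues.
It bounds $\lambda_{\min}$ by the mean of $n-1$ eigenvalues. It then adds
$n-1$ privacy inequalities in each row and solves for the diagonal entry.
Even in its most compressed form, that argument has to establish both
sides of
\[
1+(n-1)\lambda_{\min}\;\le\;\operatorname{tr}A\;\le\;
\frac{n\gamma}{\gamma+n-1},
\]
solve for $\lambda_{\min}$, and simplify until the value $c(G)$ appears.

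The proof above has no trace, no average and nothing to solve. It uses
neither the dimension $n$ nor the formula for $\theta$, and it needs no
separate analysis of equality. It also identifies the two properties that
make $G$ optimal. All its eigenvalues on $\one^\perp$ are as small as its
condition number allows, and all its off-diagonal entries are as small as
its diagonal allows.

\section{Relaxing Positive Definiteness}
\label{sec:relax}

The proof in~\cite{frapp} assumes a symmetric positive definite matrix,
and this is the class named in the abstract of the journal
version~\cite{journal}. However, the result is announced in~\cite{frapp}
without this restriction, and the closing lines of the proof mention only
symmetry. In this section, we show that both wider readings are false for
the spectral condition number, so the hypothesis of
Theorem~\ref{thm:main} is not an artifact of our method. We then give a
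norm in which the unrestricted statement holds.

\subsection{The Spectral Norm}

Permuting the rows of $G$ preserves admissibility and the condition
number. Uniqueness is therefore lost outside the positive definite class,
which is consistent with the remark in~\cite{frapp} that the optimum is
not unique. Optimality is lost as well. The following example is a
symmetric variant of the Hadamard response of Acharya, Sun and
Zhang~\cite{hadamard}.

\begin{theorem}
\label{thm:example}
If $n=4^k$ and $\sqrt n>\max\{2,\gamma-1\}$, then some symmetric
admissible matrix $A$ has $c(A)<c(G)$.
\end{theorem}

\paragraph{Proof.}
Let $r=\sqrt n$, and let $H$ be the $k$-th Kronecker power of the
$4\times4$ matrix $J-2I$. That matrix is symmetric, with entries $\pm1$,
row sums $2$ and square $4I$. Hence $H$ is symmetric with entries $\pm1$,
and $H\one=r\one$, $H^2=r^2I$. The matrix
\[
B=(\gamma+1)J-(\gamma-1)H
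\]
has entries $2$ and $2\gamma$, and each of its columns sums to
$t=(\gamma+1)r^2-(\gamma-1)r$. So $A=B/t$ is symmetric and admissible.

The eigenvalue of $B$ on $\one$ is $t$, and its eigenvalues on
$\one^\perp$ all have absolute value $(\gamma-1)r<t$. Therefore
\[
c(A)=\frac{\gamma+1}{\gamma-1}\,r-1 .
\]
Subtracting this from $c(G)=1+r^2/(\gamma-1)$ gives
\[
c(G)-c(A)=\frac{(r-2)(r-\gamma+1)}{\gamma-1},
\]
which is positive. \done

\medskip
For example, with $n=1024$ and the value $\gamma=19$ used in the
experiments of~\cite{frapp}, we get $c(A)\approx34.6$ and
$c(G)\approx57.9$.

\subsection{The $\ell_1$ Norm}

Errors in a distribution are often measured in the $\ell_1$ norm. The
corresponding condition number is $c_1(A)=\|A\|_1\|A^{-1}\|_1$, where the
norm of a matrix is its largest absolute column sum. For admissible $A$
we have $\|A\|_1=1$, so $c_1(A)=\|A^{-1}\|_1$.

\begin{theorem}
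\label{thm:l1}
Every invertible admissible matrix $A$ satisfies
\[
c_1(A)\;\ge\;c_1(G)\;=\;1+\frac{2(n-1)}{\gamma-1}.
\]
\end{theorem}

\paragraph{Proof.}
The entries of $A$ total $n$, so some row $i$ has sum at most $1$. Let
$M$ and $m$ be its largest and smallest entries. Then $M\le\gamma m$, and
$m>0$ because the row is nonzero.

Let $b$ be column $i$ of $A^{-1}$. Since $\one^Tb=\one^TAb=1$, its
negative entries sum to $-s$ and its positive entries to $1+s$, for some
$s\ge0$. Now
\begin{align*}
M+(n-1)m &\le 1=(Ab)_i\\
&\le(1+s)M-sm\\
&\le M+s(\gamma-1)m .
\end{align*}
Hence $s\ge(n-1)/(\gamma-1)$, and the lower bound follows from
$c_1(A)\ge\|b\|_1=1+2s$.

Finally, each column of $G^{-1}=(I-xJ)/\theta$ sums to $1$ and has $n-1$
entries equal to $-1/(\gamma-1)$, so $G$ attains the bound. \done

\section{Related Work}
\label{sec:related}

The inequality in Theorem~\ref{thm:main} is due to Agrawal and
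Haritsa~\cite{frapp}, who later extended their study with
Prakash~\cite{journal}. It has since been used to justify the choice of
randomization matrix, for instance in~\cite{multi}. The trace argument,
as printed in~\cite{frapp}, is the only earlier proof that we know of. We
share with it the idea of applying the privacy condition between a
diagonal entry and the other entries of its row.

Subtracting a combination of $I$ and $J$ from a matrix, and inspecting
the diagonal of the semidefinite remainder, is a classical device.
Fiedler~\cite{fiedler} used it to bound the algebraic connectivity of a
graph in terms of its minimum degree. Our observation is that when the
matrix subtracted is $G$ itself, privacy turns the semidefinite
comparison into an entrywise one, and no bound has to be computed.

The gamma-diagonal mechanism is the $n$-ary form of Warner's randomized
response~\cite{warner}, and Equation~\ref{eq:privacy} is now known as
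local differential privacy with parameter $\ln\gamma$. Other optimality
properties of the mechanism appear in~\cite{extremal,chai}. Pastore and
Gastpar~\cite{pastore} study the class of matrices in
Theorem~\ref{thm:l1}, with asymptotic estimation loss as the criterion.

It is known that other mechanisms estimate distributions more accurately
than randomized response on large domains~\cite{yebarg,hadamard}.
Theorem~\ref{thm:example} expresses this phenomenon in terms of condition
numbers, and its construction is adapted from~\cite{hadamard}.

\section{Conclusions and Future Work}
\label{sec:conc}

We have proved the optimality and uniqueness of the gamma-diagonal matrix
by one comparison: a symmetric positive definite competitor that is at
least as well conditioned dominates it entry by entry, and so coincides
with it. Among all invertible admissible matrices, the gamma-diagonal
matrix is optimal in the $\ell_1$ norm but can be beaten in the spectral
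norm. A natural next step is to determine the least spectral condition
number in this larger class for every $n$ and $\gamma$.

\end{document}
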